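# The Optimal Number of Group Tests for Locally Clustered Infections

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study non-adaptive group testing when the $K$ infected individuals among $n$ form at most $k$ connected clusters in a known contact graph of maximum degree $d$. Li, Chai and Zhang showed that $O(K\log(n/K))$ noiseless tests or $O(K\log n)$ noisy tests suffice. These orders are also attainable without the graph. We determine the optimal worst-case order for $K\le n^{1-\Omega(1)}$ and $3\le d\le n/K$. It is $K\log(Kd)+\log n$ for one cluster, with or without noise. For several clusters it is $K\log(Kd)+K\log n/\log(eK/k)$ without noise and $K\log n$ under constant noise. Bernoulli pools and a linear-time decoder attain these orders, and no graph-aware design improves on them. We also find the leading constant in two regimes. For noiseless tests with $K=n^{\Theta(1)}$ and $k=o(K)$, the threshold is the classical one with $n/K$ replaced by $d$. For very sparse infections with $2\le k=o(K)$, the constant is $e(1-2/d)$, and it is attained by pooling the cells of random graph partitions. On planar graphs of bounded degree, such pools achieve the optimal order $K\log K+k\log n$.

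**Index Terms—** Non-adaptive group testing, clustered infections, sharp thresholds, random partitions, expander graphs.

## I. Introduction

Pooling samples allows a laboratory to find a few infected individuals in a large population with few tests [2], [3]. In the non-adaptive setting all pools are fixed in advance, so one round of testing is enough. Since infections travel along contacts, it is natural to ask how many tests a known contact graph can save.

Without a graph, the problem is well understood. For $K\le n^{1-\Omega(1)}$ infections, the noiseless threshold for exact recovery is

$$\max\Big\{\frac{K\ln K}{\ln^2 2},\ K\log_2\frac nK\Big\}.\tag{1}$$

This was proved by Coja-Oghlan et al. [4] and extended by Bay et al. [5]. Under constant noise the order is $K\ln n$, and Chen and Scarlett [6] found the constants for the standard random designs.

Several works restrict the infected set. Colbourn [7] considered consecutive positives on a path. Ravi and Shomorony [8] pooled blocks of consecutive items under a Markov prior, and Nikolopoulos et al. [9] used known communities. For an arbitrary family $\mathcal F$ of $K$-sets, Gonen et al. [10] obtained zero-error recovery with $O(K\log|\mathcal F|)$ tests. Lau et al. [11] showed that $O(\log|\mathcal F|)$ tests can suffice for approximate recovery, and left exact recovery for future work.

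The closest work is that of Li, Chai and Zhang [1], whose model we adopt. Using Bernoulli pools and a graph total variation decoder, they proved exact recovery from $O(K\ln(n/K))$ noiseless tests when $n\gg K^2d$ [1, Theorem 2], and from $O(K\ln n)$ noisy tests [1, Theorem 4]. They asked whether the noisy bound can be tightened. Their counting lower bound is $O(K\ln d+k\ln n)$, which leaves open whether the graph reduces the number of tests at all.

We show that the answer is governed by two costs: resolving the clusters locally, and finding small clusters that a large cluster masks. For flip probability $\epsilon$, define

$$m_{\rm loc}=\max\Big\{\frac{K\ln K}{\ln^2 2},\ K\log_2d+\log_2n\Big\},\qquad m_{\rm glob}=\mathbb I(k\ge2)\,e\Big(1-\frac2d\Big)\frac{K\ln n}{J},\tag{2}$$

where

$$J=\min\Big\{\ln\frac{eK}{k},\ (1-2\epsilon)\ln\frac{1-\epsilon}{\epsilon}\Big\}$$

and the second entry is $+\infty$ for $\epsilon=0$. Our contributions are the following.

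- We prove that the optimal worst-case number of tests is $\Theta(m_{\rm loc}+m_{\rm glob})$ (Theorem 4). The upper bound uses the Bernoulli design of [1] and a linear-time decoder. The lower bound holds for all non-adaptive designs.
- We show that each term gives the leading constant when it dominates. This holds for $m_{\rm loc}$ with noiseless tests, and for $m_{\rm glob}$ with $k=o(K)$ and vanishing error probability.
- We give a pooling design based on random partitions of the graph. It attains the constant in $m_{\rm glob}$. On bounded-degree graphs excluding a fixed minor, it needs only $O(K\ln K+k\ln n)$ tests, even under noise (Theorem 5).

*Notations:* $H$ and $D(\cdot\|\cdot)$ are the binary entropy and divergence in nats, and $\mathbb I$ is the indicator function. $\mathcal B(\mathcal W,R)$ is the set of vertices within graph distance $R$ of $\mathcal W$. If all degrees are at most $d$, then $|\mathcal B(\mathcal W,R)|\le d^{R+1}|\mathcal W|$.

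## II. Problem Formulation

### A. Network and Infection Spread Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $n$ vertices with maximum degree at most $d$, where $d\ge3$. An infection that starts at $k$ sources and reaches $K$ individuals produces a member of

$$\mathcal F_{K,k}=\{\mathcal I\subseteq\mathcal V:\ |\mathcal I|=K,\ \mathcal G[\mathcal I]\text{ has at most }k\text{ components}\}.$$

We call the components of $\mathcal G[\mathcal I]$ clusters.

### B. Group Testing Model

A pooling matrix $M\in\{0,1\}^{m\times n}$ specifies $m$ pools. The noiseless outcome of a pool is positive if the pool meets $\mathcal I$. Each outcome is then flipped independently with probability $\epsilon\in[0,1/2)$. We write $\sigma=1-2\epsilon$. The design and the decoder may depend on $\mathcal G$ and on all parameters.

### C. Problem Statement

Let $m^*$ be the least $m$ such that every graph $\mathcal G$ as above admits a random matrix with $m$ rows and a decoder satisfying

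$$\mathbb P(\hat{\mathcal I}\ne\mathcal I)\le\delta\quad\text{for each }\mathcal I\in\mathcal F_{K,k}.$$

This is the guarantee in [1, Theorems 2 and 4]. It implies the same guarantee under any prior on $\mathcal F_{K,k}$. Our lower bounds concern $m^*$; we do not claim them for the uniform prior.

In asymptotic statements, $\delta,\theta\in(0,1)$ and $\epsilon_0<1/2$ are fixed, and the other parameters vary subject to

$$K\to\infty,\qquad K\le n^\theta,\qquad 3\le d\le n/K,\qquad 1\le k\le K,\qquad 0\le\epsilon\le\epsilon_0.\tag{3}$$

## III. Partition-Based Pooling Design

Pooling nearby individuals keeps more pools negative, an idea also used in [1], [8]. We implement it with random partitions.

A *$(\rho,R)$-partition* is a random partition of $\mathcal V$ into cells with two properties. Vertices in the same cell are within distance $R$ in $\mathcal G$, and each edge has its ends in different cells with probability at most $\rho$. To generate a pool, draw the partition and include each cell independently with probability

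$$p=\frac1{K_\rho+1},\qquad K_\rho=k+\rho(K-k).\tag{4}$$

Different pools use independent partitions and independent choices. The partition into singletons has $(\rho,R)=(1,0)$ and gives the *Bernoulli design* with $p=1/(K+1)$.

**Proposition 1.** *Such a pool $\mathcal T$ contains each vertex with probability $p$. If $v\notin\mathcal B(\mathcal W,R)$, the event $v\in\mathcal T$ is independent of $\mathcal T\cap\mathcal W$. For each $\mathcal I\in\mathcal F_{K,k}$, we have $\mathbb P(\mathcal T\cap\mathcal I=\varnothing)\ge1/e$.*

*Proof.* Whatever the partition, the cell of $v$ is selected with probability $p$, and it misses $\mathcal W$ if $v\notin\mathcal B(\mathcal W,R)$. This gives the first two claims.

If $\mathcal I$ has $c\le k$ clusters, it has a spanning forest with $K-c$ edges. The number $N$ of cells meeting $\mathcal I$ is at most $c$ plus the number of forest edges that are cut. Hence $\mathbb EN\le K_\rho$, and Jensen's inequality gives $\mathbb E(1-p)^N\ge(1-p)^{K_\rho}\ge1/e$. ∎

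**Proposition 2.** *For every integer $L\ge1$, the graph $\mathcal G$ has a $(\rho,4L)$-partition with $\rho=1-\frac2d(1-\frac1L)$.*

*Proof.* The bipartite incidence graph between $\mathcal V$ and $\mathcal E$ has maximum degree at most $d$. By König's theorem it has a proper edge coloring with $d$ colors. Choose a color uniformly, and keep an edge of $\mathcal G$ if one of its two incidences has that color. Each edge is kept with probability $2/d$.

Each vertex has at most one incidence of the chosen color. So every component of the kept graph has no more edges than vertices, and consists of a spanning tree and at most one extra edge.

We now apply Baker's layering [12]. Root each tree, choose a uniform residue modulo $L$, and delete the tree edges whose lower end has depth in that residue class. The remaining components are the cells. Each consists of at most two tree pieces of diameter at most $2L-2$, joined by the extra edge. Each edge of $\mathcal G$ remains with probability at least $\frac2d(1-\frac1L)$. ∎

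Better partitions exist on minor-free graphs. Abraham et al. [13, Theorem 3], improving on Klein, Plotkin and Rao [14], proved a padding bound that gives the following. If $\mathcal G$ has no minor isomorphic to the complete graph on $h$ vertices, then for some $1\le\beta=O(h)$,

$$\mathcal G\text{ has a }(\min\{1,\beta/R\},R)\text{-partition for every integer }R\ge1.\tag{5}$$

## IV. Information-Theoretic Lower Bounds for Exact Recovery

Both costs in (2) are unavoidable, even for designs adapted to the graph.

**Theorem 1 (Necessary Conditions for Exact Recovery).** *Assume (3).*

*(i) $m^*\ge(1-o(1))m_{\rm loc}$. Moreover, $(1-o(1))K\ln K/\ln^22$ tests are needed on some planar graph of maximum degree 3.*

*(ii) $m^*=\Omega(m_{\rm glob})$. If $k=o(K)$ and $\ln K=o(\ln n)$, then $m^*\ge(1-\delta-o(1))m_{\rm glob}$.*

For part (i), we build a cluster from many short cycles. Removing one vertex from a cycle keeps the cluster connected, which lets us adapt the disguised-item method of [15], [4], [5].

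For part (ii), we hide isolated infections behind the trace of a random walk on an expander. We then reveal the trace and apply Fano's inequality, in the manner of [16]. The main step is a hitting estimate whose constant $1-2/d$ matches Proposition 2. Appendix A contains the proof.

**Remark 1.** For bounded $d$ and $k=2$, the counting bound of [1] is $O(K+\ln n)$. Theorem 1 gives $\Omega(K\ln K+K\ln n/\ln K)$ without noise and $\Omega(K\ln n)$ under constant noise.

## V. Decoding with Connected Components

### A. Component Decoder

Consider a batch of $m$ pools generated as in Section III, and let $N_v$ be the number of observed negative pools containing $v$. In the spirit of noisy COMP [17] and [1], define the candidate set

$$\mathcal U=\{v:\ N_v<mp(\epsilon+\sigma/8)\}.\tag{6}$$

The analysis in [1] requires $|\mathcal U|=O(K)$, which costs order $K\ln(n/K)$ tests. We allow $\mathcal U$ to be far larger. It is enough that the false candidates stay away from $\mathcal I$ and form only small components.

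The design has two batches, tested in parallel. The first has $m_1$ Bernoulli pools, and the second has $m_2$ pools from a $(\rho,R)$-partition. The decoder has integer parameters $s,t\ge1$ and a parameter $\eta\in(0,1)$.

1. Compute $\mathcal U$ from the first batch.
2. Let $\mathcal L$ be the union of the components of $\mathcal G[\mathcal U]$ with at least $s$ vertices.
3. Call a pool of the second batch *free* if it misses $\mathcal L$. Call $v$ *confirmed* if it lies in at least $t$ free pools, and at least $(1-\epsilon-\eta)t$ of the first $t$ of these are observed positive.
4. Output the vertices of $\mathcal U$ that are confirmed or lie in $\mathcal B(\mathcal L,R)$.

The running time is linear in $m_1+m_2+|\mathcal E|$ plus the number of ones in $M$.

### B. Theoretical Analysis

#### 1) Sufficient Condition for the Component Decoder

**Theorem 2 (Sufficient Condition for Linear-Time Recovery).** *Let $\mathcal I\in\mathcal F_{K,k}$, let $\mathcal I_s$ be the union of its clusters of size at least $s$, and suppose that*

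$$m_1\ge\frac{128(K+1)}{\sigma^2}\Big(\ln\frac{8Kd^{R+2}}\delta+\frac{\ln n}s\Big).$$

*(i) With probability at least $1-\delta/2$, we have $\mathcal L=\mathcal I_s$.*

*(ii) Let $p$ be the probability (4) for the second batch. Suppose that $\epsilon+ksp<1-\epsilon-\eta$, and put $D_*=D(1-\epsilon-\eta\,\|\,\epsilon+ksp)$. The decoder outputs $\mathcal I$ with probability at least $1-\delta$ if*

$$t\ge\max\Big\{\frac2{\eta^2}\ln\frac{8K}\delta,\ \frac1{D_*}\ln\frac{4n}\delta\Big\},\qquad m_2\ge\frac{et}{(1-\eta)p}.$$

The first batch identifies the large clusters. At most $ks$ infections then remain, so a free pool rarely contains one, and a positive free pool is strong evidence. Appendix B contains the proof.

**Remark 2.** For $k=1$, take $s=K$ and $R=0$, omit the second batch, and output $\mathcal L$. Then $O(\sigma^{-2}(K\ln(Kd/\delta)+\ln n))$ Bernoulli tests suffice. The coefficient of $\ln n$ is thus independent of $K$.

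#### 2) Sharp Sufficient Condition in the Noiseless Setting

For the constant in $m_{\rm loc}$, we use the near-constant column weight design [18].

**Theorem 3 (Sufficient Condition for Noiseless Recovery).** *Assume (3), $\epsilon=0$ and $m_{\rm glob}=o(m_{\rm loc})$. Fix $\eta>0$, and let*

$$\Delta=\Big\lceil\frac{(1+\eta)m_{\rm loc}\ln2}K\Big\rceil,\qquad m=\Big\lceil\frac{K\Delta}{\ln2}\Big\rceil=(1+\eta+o(1))m_{\rm loc}.$$

*Let each vertex independently join $\Delta$ of the $m$ pools, drawn uniformly with replacement. With probability $1-o(1)$, uniformly over $\mathcal G$ and $\mathcal I$, no other member of $\mathcal F_{K,k}$ has the same outcomes as $\mathcal I$.*

The proof, in Appendix C, separates competing sets by their overlap with $\mathcal I$, as in [19], [11].

#### 3) The Optimal Number of Tests

We can now prove the main result.

**Theorem 4 (Optimal Number of Tests).** *Assume (3).*

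*(i) $m^*=\Theta(m_{\rm loc}+m_{\rm glob})$. This order is attained by the Bernoulli design and the component decoder.*

*(ii) If $\epsilon=0$ and $m_{\rm glob}=o(m_{\rm loc})$, then $m^*=(1+o(1))m_{\rm loc}$.*

*(iii) If $k=o(K)$ and $m_{\rm loc}=o(m_{\rm glob})$, then*

$$(1-\delta-o(1))\,m_{\rm glob}\le m^*\le(1+o(1))\,m_{\rm glob}.$$

*Proof.* Theorem 1 gives all the lower bounds. For (iii), note that $J=\Omega(1)$, so the hypothesis implies $\ln K=o(\ln n)$. Theorem 3 gives the upper bound in (ii), and Remark 2 gives it in (i) for $k=1$.

Let $k\ge2$. Passing to subsequences, we may assume that $k/K$ and $\epsilon$ converge. If $k/K$ has a positive limit, then $J=O(1)$. In that case Theorem 2(i) with $s=1$ and $R=0$ recovers $\mathcal I$ from $O(K\ln n)=O(m_{\rm glob})$ tests.

Now let $k=o(K)$. Fix $0<\eta<1-2\epsilon_0$, take $s=\lceil\ln^2(K/k)\rceil$, and use a partition with $\rho\ge1/3$ and fixed $R$. Then $s/J\to\infty$ and $ksp\le3ks/K=(k/K)^{1-o(1)}$. There are two cases.

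- If $\epsilon\to\epsilon_*>0$, then $J\to D(1-\epsilon_*\|\epsilon_*)$ and $D_*\to D(1-\epsilon_*-\eta\|\epsilon_*)$.
- If $\epsilon\to0$, then $J\sim-\ln\max\{\epsilon,k/K\}\to\infty$. The inequality $D(a\|b)\ge a\ln(1/b)-\ln2$ gives $D_*\ge(1-\eta-o(1))J$.

In both cases $D_*\ge(c_\eta-o(1))J$, where $c_\eta>0$ and $c_\eta\to1$ as $\eta\to0$. Theorem 2 therefore applies with

$$m_1+m_2\le O_{\eta,R}(K\ln(Kd))+(1+o(1))\frac{e\rho K\ln n}{(1-\eta)c_\eta J}.$$

The first term is $O(m_{\rm loc})$. The partition into singletons proves (i). For (iii), use Proposition 2, and then let $L\to\infty$ and $\eta\to0$. ∎

**Remark 3.** Part (ii) always applies to one cluster with noiseless tests. It also applies when $K=n^{\Theta(1)}$ and $k=o(K)$, and then gives

$$m^*\sim\max\Big\{\frac{K\ln K}{\ln^22},\ K\log_2d\Big\}.$$

This is (1) with $n/K$ replaced by $d$. For $K\sim n^\theta$ and $d=n^{o(1)}$, it is smaller than (1) by a constant factor whenever $\theta<\ln2/(1+\ln2)$.

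**Remark 4.** Within (3), part (i) answers the question of [1] about noise. For fixed $\epsilon>0$ and $k\ge2$, no design improves the order $K\ln n$. For $k=1$, the order drops to $K\ln(Kd)+\ln n$.

#### 4) Performance of the Partition-Based Design on Minor-Free Graphs

The lower bound $m_{\rm glob}$ comes from expanders. On minor-free graphs, pooling at several scales avoids it.

**Theorem 5 (Sufficient Condition on Minor-Free Graphs).** *Suppose that $\mathcal G$ satisfies (5). There are a non-adaptive design and a linear-time decoder that recover each $\mathcal I\in\mathcal F_{K,k}$ with probability at least $1-\delta$ from*

$$O\Big(\frac\beta{\sigma^2}\Big(K\ln\frac{eK}\delta+K\ln d\,\ln\frac{eK}k+k\ln n\Big)\Big)$$

*tests. The implied constant is absolute.*

Each scale eliminates the uninfected vertices in one range of distances from $\mathcal I$. Appendix D contains the proof.

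**Remark 5.** In a connected graph, every $k$-set extends to a member of $\mathcal F_{K,k}$, so $|\mathcal F_{K,k}|\ge\binom nk/\binom Kk\ge(n/K)^k$, as observed in [1]. Combine the resulting counting bound with Theorems 1(i) and 5. Under (3), the worst-case number of tests over planar graphs of bounded degree is then $\Theta(K\ln K+k\ln n)$.

## VI. Conclusion

We determined the worst-case order of the number of tests for clustered infections under (3), with and without noise, and attained it with linear-time decoding. We also found the leading constant in two regimes and the optimal order on bounded-degree planar graphs.

The leading constant remains open when the two costs in (2) are comparable, when $k=\Theta(K)$, and when $m_{\rm loc}$ dominates under noise. Theorem 3 relies on exhaustive search, and we do not know whether its constant can always be attained in polynomial time.

## Appendix A: Proof of Theorem 1

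It suffices to give a graph and a prior on $\mathcal F_{K,k}$ under which every deterministic matrix with too few rows has average error above $\delta$. A noiseless lower bound also holds under noise, since a decoder can add the noise itself.

**Lemma 1.** *Fix $\eta\in(0,1/2)$. Under (3), there are a connected planar graph of maximum degree 3 and a prior on $\mathcal F_{K,1}$ such that any $m\le(1-\eta)(1-2\eta)K\ln K/\ln^22$ noiseless tests give success probability $o(1)$.*

*Proof.* **The graph.** Let $N$ be a power of two with $K\le N<2K$, and let $b=\lceil\ln^2K\rceil$. Take a complete binary tree with $N$ leaves. Put each leaf on its own cycle with $b$ new vertices, and call these $b$ vertices a *block*. Attach all remaining vertices to the root as a path, which has at least $K$ vertices for large $K$.

**The prior.** Independently, each block is *full* with probability $\pi=(1-\eta)K/(Nb)$, *probed* with probability $\pi'=\eta K/(2Nb)$, and empty otherwise. In each probed block, choose a uniform vertex, its *probe*. If there are $u$ probes, let $\mathcal Z$ be a uniform set of $\lfloor u/2\rfloor$ of them.

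Take all nonempty blocks and the tree paths joining them to the root. With probability $1-o(1)$, there are between 1 and $(1-\eta/4)K/b$ such blocks. Each contributes $b+O(\ln K)$ vertices, so at most $K$ vertices are taken. Remove $\mathcal Z$, and add an initial segment of the attached path to reach size $K$. The result $\mathcal I$ is connected. On the exceptional event, use any fixed connected $K$-set.

**Preparing the design.** As in [4], [5], we set aside large pools and heavily tested blocks. Call a pool *light* if it meets at most $W=\lceil2\ln K/\pi\rceil=O(\ln^3K)$ blocks. With probability at least $1-m/K^2$, every other pool meets a full block. Call a block *quiet* if it meets at most $\ln^5K$ light pools. At most $mW/\ln^5K=o(N)$ blocks are not quiet.

Let $w(\mathcal T)$ be the number of quiet blocks met by a pool $\mathcal T$. For $v$ in a quiet block, let $\mathcal P_v$ be the set of light pools that meet this block exactly in $v$. Let $\mathcal V'$ consist of those $v$ for which every $\mathcal T\in\mathcal P_v$ has $w(\mathcal T)\ge2$. A pool $\mathcal T$ belongs to at most $w(\mathcal T)$ of the sets $\mathcal P_v$. Hence $|\mathcal V'|\ge(1-o(1))Nb-m=(1-o(1))Nb$.

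For $v\in\mathcal V'$, define

$$c(v)=\sum_{\mathcal T\in\mathcal P_v}-\ln\big(1-(1-\pi)^{w(\mathcal T)-1}\big).$$

If $w\ge2$ and $y=(1-\pi)^{w-1}$, then $w-1\le\ln(1/y)/\pi$ and $1-y\ge\pi$. The standard inequality $\ln y\,\ln(1-y)\le\ln^22$ gives

$$-w\ln(1-y)\le\frac{\ln^22}\pi+\ln\frac1\pi.$$

The average of $c$ over $\mathcal V'$ is therefore at most

$$(1+o(1))\frac{m\ln^22}{\pi Nb}\le(1-2\eta+o(1))\ln K.$$

By Markov's inequality, at least $\eta Nb$ vertices of $\mathcal V'$ have $c(v)\le(1-\eta)\ln K$. Select at least $\eta N$ of them in distinct blocks.

**Many probes are hidden.** For a selected $v$, let $E_v$ be the event that $v$ is a probe and every pool in $\mathcal P_v$ meets a full quiet block other than that of $v$. Increasing events of independent variables are positively correlated (Harris's inequality), so

$$\mathbb P(E_v)\ge(\pi'/b)e^{-c(v)}\ge(\pi'/b)K^{\eta-1}.$$

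Let $X$ count the events $E_v$ that occur, and call the corresponding probes *hidden*. Then $\mathbb EX\ge\eta^2K^\eta/(2b^2)$.

The event $E_v$ depends only on its own block and the quiet blocks sharing a light pool with it. There are at most $Q=W\ln^5K+1$ of these, and this relation between quiet blocks is symmetric. Each event is thus independent of all but at most $Q^2$ of the events, so $\operatorname{Var}X\le Q^2\,\mathbb EX$. By Chebyshev's inequality, $X\to\infty$ in probability.

**Failure of decoding.** Condition on the block states and the probes, and assume the preceding high-probability events. Any pool containing a hidden probe also contains another vertex of the same block or a vertex of a full block. It is therefore positive for every $\mathcal Z$.

Reveal which non-hidden probes are in $\mathcal Z$. This determines all outcomes, while the hidden part of $\mathcal Z$ is uniform among the subsets of a given size. That size is $0$ or $X$ with probability at most $2(2/3)^X$. Otherwise at least $X$ infected sets are equally likely. The success probability is at most $2(2/3)^X+1/X$, which tends to zero. ∎

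The next lemma refines, for small sets, the hitting property of expander walks [20]. Its last step uses the matrix decomposition of Rozenman and Vadhan [21].

**Lemma 2.** *Fix $d\ge3$ and $0<\rho<1-2/d$. There are $\alpha>0$ and $K_0$ such that, for all large $n$, some connected graph on $n$ vertices of maximum degree $d$ has a set $\mathcal V_0$ of at least $n-1$ vertices with the following property. For each $K_0\le K'\le n$, there is a random connected $K'$-set $\mathcal C$ such that*

$$\mathbb P(\mathcal C\cap\mathcal T=\varnothing)\le e^{-\rho K'|\mathcal T|/n}\quad\text{for all }\mathcal T\subseteq\mathcal V_0\text{ with }|\mathcal T|\le\alpha n.$$

*Proof.* Put $\lambda=0.95$. Choose a large integer $g$, then a large integer $L$, and then a small $\tau>0$, so that

$$(1-\lambda^g)^2\,\frac{L-1}{L+2g}\Big(1-\frac2d-2L\tau d^L\Big)>\rho.\tag{7}$$

Let $n_0\in\{n-1,n\}$ be even. With probability $1-o(1)$, a random $d$-regular graph $\mathcal G_0$ on a set $\mathcal V_0$ of $n_0$ vertices has the following two properties.

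- All nontrivial eigenvalues of its transition matrix $P$ have absolute value at most $2\sqrt{d-1}/d+o(1)<\lambda$ [22].
- For a constant $\alpha'>0$, every set $\mathcal S$ of size at most $\alpha'n_0$ has at least $(d-2-2\tau)|\mathcal S|$ boundary edges [23, Theorem 4.16]. Equivalently, it spans at most $(1+\tau)|\mathcal S|$ edges.

Fix such a graph. If $n$ is odd, subdivide one edge to obtain $\mathcal G$; otherwise let $\mathcal G=\mathcal G_0$. All walks and balls below are in $\mathcal G_0$. Put $\alpha=\alpha'/(2d^{L+1})$ and $\mu=|\mathcal T|/n_0$.

**One segment.** Let $X_0,\dots,X_L$ be a uniform non-backtracking walk, and let $h$ be the probability that it meets $\mathcal T$. The set $\mathcal S=\mathcal B(\mathcal T,L)$ has at most $d^{L+1}|\mathcal T|\le\alpha'n_0$ vertices.

In each component of $\mathcal G_0[\mathcal S]$, keep a spanning tree and, if there is one, a further edge. At most $\tau|\mathcal S|$ edges of $\mathcal G_0[\mathcal S]$ are discarded. Orient the kept edges so that each vertex has at most one outgoing edge. Each step of the walk uses a uniform edge, so the event $F$ that it uses a discarded edge has probability at most $2L\tau d^L\mu$.

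For $0<i<L$, let $E_i$ be the event that $X_i\in\mathcal T$ and neither $X_{i-1}X_i$ nor $X_iX_{i+1}$ is the outgoing edge of $X_i$. Given $X_i$, these form a uniform pair of distinct edges at $X_i$. Hence $\mathbb P(E_i)\ge(1-2/d)\mu$.

The events $E_i\setminus F$ are disjoint. Indeed, suppose that two of them occur, with indices $i<j$. The whole walk then lies in $\mathcal S$ and uses oriented edges. The edge $X_iX_{i+1}$ points backward and the edge $X_{j-1}X_j$ points forward. So some intermediate vertex has two outgoing edges, which is impossible. Consequently,

$$h\ge(L-1)\Big(1-\frac2d-2L\tau d^L\Big)\mu.\tag{8}$$

**Many segments.** A round consists of $g$ simple random steps, a fresh non-backtracking walk of length $L$, and $g$ more simple steps. Run $u=\lfloor(K'-2)/(L+2g)\rfloor$ rounds from a uniform vertex. The trace, together with the subdividing vertex if needed, is connected in $\mathcal G$ and has at most $K'$ vertices. Enlarge it to a connected $K'$-set $\mathcal C$.

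Let $A_{xy}$ be the probability that a non-backtracking segment from $x$ ends at $y$ and avoids $\mathcal T$. The matrix $A$ is dominated entrywise by a doubly stochastic matrix, so its spectral norm is at most 1. If $\Pi$ is the projection onto constant vectors, then $\|\Pi A\Pi\|=1-h$. Also $P^g=(1-\lambda^g)\Pi+\lambda^gE$ for a matrix $E$ with $\|E\|\le1$. Expanding the product gives

$$\|P^gAP^g\|\le1-(1-\lambda^g)^2h.$$

Thus all $u$ segments avoid $\mathcal T$ with probability

$$n_0^{-1}\mathbf 1^T(P^gAP^g)^u\mathbf 1\le\exp\big(-u(1-\lambda^g)^2h\big).$$

For large $K'$, the claim follows from (7) and (8). ∎

*Proof of Theorem 1.* (i) Lemma 1 gives the first term of $m_{\rm loc}$. For the second, fix $\eta\in(0,1/4)$.

Suppose that $\eta(d-2)\ge1$. Take a path of $\lfloor n/(d-1)\rfloor\ge K$ vertices, attach $d-2$ leaves to each, and extend the path with any remaining vertices. Put $a=\lceil\eta K\rceil$. Choosing $a$ consecutive vertices of the original path and $K-a$ of their leaves gives

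$$|\mathcal F_{K,1}|\ge\frac n{4d}\binom{a(d-2)}{K-a}\ge\frac n{4d}\big(\eta(d-2)\big)^{K-a}.$$

If $\eta(d-2)<1$, use a path on $n$ vertices, which has $n-K+1$ connected $K$-sets. In both cases,

$$\log_2|\mathcal F_{K,1}|\ge\log_2n+(1-2\eta)K\log_2d-O_\eta(K).$$

Under the uniform prior on $\mathcal F_{K,1}$, the success probability is at most $2^m/|\mathcal F_{K,1}|$. Since $K=o(m_{\rm loc})$ and $\eta$ is arbitrary, (i) follows.

(ii) Let $k\ge2$ and $r=\lfloor k/2\rfloor$. First let $d$ be fixed, and take the graph of Lemma 2. Draw $\mathcal C$ with $K'=K-r$, and then draw a uniform $r$-subset $\mathcal A$ of $\mathcal V_0\setminus\mathcal C$. The set $\mathcal I=\mathcal C\cup\mathcal A$ belongs to $\mathcal F_{K,k}$.

There are at least $n-K$ vertices in $\mathcal V_0\setminus\mathcal C$, and the outcomes $Y_i$ are independent given $(\mathcal C,\mathcal A)$. Fano's inequality gives

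$$(1-\delta)\,r\ln\frac{n-K}K-\ln2\le\sum_{i=1}^mI(\mathcal A;Y_i\mid\mathcal C).\tag{9}$$

Define $\phi(q)=H(\epsilon+\sigma q)-H(\epsilon)$, $q_0=r/(3K)$ and $\psi=\phi(q_0)/q_0$. The function $\phi$ is concave, vanishes at 0 and increases on $[0,1/2]$. Hence $\phi(q)\le\psi\max\{q,q_0\}$ for all $q\in[0,1]$. Moreover, $\phi(q)\le H(q)\le q\ln(e/q)$, $\psi\le\phi'(0)$ and $r\ge k/3$, so

$$\psi\le\min\Big\{\ln\frac{9eK}k,\ \sigma\ln\frac{1-\epsilon}\epsilon\Big\}.\tag{10}$$

Consider a pool with $w$ vertices in $\mathcal V_0$. If it meets $\mathcal C$, it gives no information about $\mathcal A$. Otherwise it gives $\phi(q)$, where $q\le rw/(n-K)$ is the probability that it meets $\mathcal A$. For $w\le\alpha n$, Lemma 2 yields

$$I(\mathcal A;Y_i\mid\mathcal C)\le\psi\,e^{-\rho(K-r)w/n}\max\Big\{\frac{rw}{n-K},\ q_0\Big\}\le\frac{r\psi}{e\rho(K-r)}\cdot\frac n{n-K}.\tag{11}$$

Here we used $xe^{-x}\le1/e$ and $e\rho<3$. For $w>\alpha n$, apply the lemma to a subset of size $\lfloor\alpha n\rfloor$. The information is then at most $e^{-\Omega(K)}\psi\le q_0\psi$, so the final bound in (11) still holds.

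Combining (9) and (11),

$$m\ge(1-\delta-o(1))\frac{e\rho(K-r)\ln(n/K)}\psi.$$

By (10), we have $\psi\le4J$ in general, and $\psi\le(1+o(1))J$ when $k=o(K)$. Also $K-r\ge K/2$ and $\ln(n/K)\ge(1-\theta)\ln n$. Letting $\rho\uparrow1-2/d$ proves both claims for fixed $d$.

For varying $d$, pass to a subsequence on which $d$ is constant or tends to infinity. In the latter case, use graphs of an arbitrarily large fixed degree. ∎

## Appendix B: Proof of Theorem 2

We use the following standard Chernoff–Hoeffding bounds for $X\sim\operatorname{Bin}(N,q)$ with mean $\mu$:

$$\mathbb P(X\le\mu-x)\le\min\{e^{-x^2/(2\mu)},e^{-2x^2/N}\},\qquad\mathbb P(X\ge\mu+x)\le e^{-x^2/(2\mu+2x/3)}.$$

In addition, $\mathbb P(X\ge aN)\le e^{-ND(a\|q)}$ for $a>q$, and $\mathbb P(X\le aN)\le e^{-ND(a\|q)}$ for $a<q$. We also need a standard exploration count.

**Lemma 3.** *Given $\mathcal W\subseteq\mathcal V$, there are at most $\binom{ds}{s-|\mathcal W|}$ sets $\mathcal S\supseteq\mathcal W$ of size $s$ all of whose components meet $\mathcal W$. In particular, there are at most $n(ed)^s$ connected $s$-sets.*

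*Proof.* Explore $\mathcal S$ by breadth-first search from $\mathcal W$, in a fixed order. Give each processed vertex $d$ slots for its incident edges. The $s-|\mathcal W|$ slots at which new vertices are found determine $\mathcal S$. For the last claim, take $|\mathcal W|=1$ and use $\binom{ds}{s-1}\le\binom{ds}s\le(ed)^s$. ∎

**Lemma 4.** *Form $\mathcal U$ by (6) from $m$ pools of a $(\rho,R)$-partition, and put $\xi=e^{-\sigma^2mp/128}$.*

*(i) Each $v\in\mathcal I$ is missing from $\mathcal U$ with probability at most $\xi$. Each $v\notin\mathcal B(\mathcal I,R)$ belongs to $\mathcal U$ with probability at most $\xi$.*

*(ii) For Bernoulli pools, $\mathcal U\setminus\mathcal I$ contains a connected $s$-set with probability at most $\xi+n(ed\xi)^s$.*

*Proof.* For $v\in\mathcal I$, we have $N_v\sim\operatorname{Bin}(m,p\epsilon)$. For $v\notin\mathcal B(\mathcal I,R)$, Proposition 1 gives $N_v\sim\operatorname{Bin}(m,pq)$ with $q\ge\epsilon+\sigma/e$. Either error requires a deviation of at least $x=\sigma mp/8$. In both cases the Chernoff bound is at most $e^{-x^2/(2mp)}=\xi$.

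For (ii), at least $m(\epsilon+\sigma/4)$ outcomes are negative, except with probability $e^{-2m\sigma^2(1/e-1/4)^2}\le\xi$. Condition on such outcomes. The columns of the uninfected vertices are independent of each other and of the outcomes. These vertices therefore enter $\mathcal U$ independently, each with probability at most $\xi$. Apply Lemma 3 and the union bound. ∎

*Proof of Theorem 2.* (i) For the first batch, $\xi\le\delta n^{-1/s}/(8Kd^{R+2})$. Apply Lemma 4 to its Bernoulli pools. Except with probability $Kd^{R+2}\xi+\xi+n(ed\xi)^s\le\delta/2$,

$$\mathcal U\cap\mathcal B(\mathcal I,R+1)=\mathcal I\quad\text{and}\quad\mathcal U\setminus\mathcal I\text{ contains no connected }s\text{-set}.\tag{12}$$

On this event, every cluster is a component of $\mathcal G[\mathcal U]$, and all other components have fewer than $s$ vertices. Thus $\mathcal L=\mathcal I_s$.

(ii) We analyze Step 3 with the fixed set $\mathcal I_s$ in place of $\mathcal L$. Extend the second batch to an infinite i.i.d. sequence. The outcomes of the successive free pools containing a given vertex are then i.i.d.

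Let $v\in\mathcal I\setminus\mathcal B(\mathcal I_s,R)$. By Proposition 1, a pool is free and contains $v$ with probability at least $p/e$. The expected number of such pools in the batch is at least $t/(1-\eta)$, so there are fewer than $t$ with probability at most $e^{-\eta^2t/2}$. Each is positive with probability $1-\epsilon$. Hence $v$ is unconfirmed with probability at most

$$e^{-\eta^2t/2}+e^{-2\eta^2t}\le\delta/(4K).$$

Now let $v\notin\mathcal B(\mathcal I,R)$. Condition on the partition and on the pool being free and containing $v$. At most $ks$ cells meet $\mathcal I$ but not $\mathcal I_s$, and each is still selected with probability $p$. The pool is therefore positive with probability at most $\epsilon+ksp$. Hence $v$ is confirmed with probability at most $e^{-tD_*}\le\delta/(4n)$.

With probability at least $1-\delta$, none of these errors occurs and (12) holds. Then every infected vertex is output. Uninfected vertices in $\mathcal B(\mathcal I,R)$ are not in $\mathcal U$. All other uninfected vertices are unconfirmed and lie outside $\mathcal B(\mathcal L,R)$. ∎

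## Appendix C: Proof of Theorem 3

We have $\Delta\ge(1+\eta)\max\{\log_2K,\ln d\}$. If $k\ge2$, the hypothesis gives $K\ln n/J=o(K\ln(Kd)+\ln n)$. Since $J=\ln(eK/k)\le K$, it follows that $\ln n=o(J\ln(Kd))$. As $Kd\le n$, this forces $J\to\infty$. Hence

$$\ln n=o(\Delta\ln(K/k))\qquad\text{if }k\ge2.\tag{13}$$

**Counting competitors.** Let $N_\ell$ count the sets $\mathcal S=(\mathcal I\setminus\mathcal D)\cup\mathcal A$ in $\mathcal F_{K,k}$ with $\mathcal D\subseteq\mathcal I$, $\mathcal A\cap\mathcal I=\varnothing$ and $|\mathcal D|=|\mathcal A|=\ell$. At most $r_\ell$ components of $\mathcal S$ lie inside $\mathcal A$, where $r_\ell=0$ if $k=1$ and $\ell<K$, and $r_\ell=\min\{k,\ell\}$ otherwise. Choose $\mathcal D$ and a root in each such component. Lemma 3 gives

$$N_\ell\le\binom K\ell\sum_{r\le r_\ell}n^r\binom{Kd}{\ell-r}\le2n^{r_\ell}\Big(\frac{e^2dK^2}{\ell^2}\Big)^\ell.\tag{14}$$

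**The infected columns.** For $\mathcal W\subseteq\mathcal I$, let $Z_{\mathcal W}$ count the pools that miss $\mathcal W$. Its mean is $m(1-1/m)^{|\mathcal W|\Delta}$, and changing one draw changes it by at most 1. By the bounded differences inequality, a deviation above $m\Delta^{-1/3}$ has probability at most $2e^{-2K\Delta^{1/3}}$. A union bound over the $2^K$ subsets shows that, with probability $1-o(1)$,

$$Z_{\mathcal W}=m\big(2^{-|\mathcal W|/K}+o(1)\big)\quad\text{uniformly over }\mathcal W\subseteq\mathcal I.\tag{15}$$

Call a pool *private* to $v\in\mathcal I$ if $v$ is its only infected vertex. Fix $\gamma\in(0,1/2)$ with $(1+\eta)(1-H(\gamma)/\ln2)>1$. Condition on the other infected columns, with $Z_{\mathcal I\setminus\{v\}}$ as in (15). Each draw of $v$ then gives a new private pool with probability at least $1/2-o(1)$. So $v$ has fewer than $j=\lceil\gamma\Delta\rceil$ private pools with probability at most

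$$e^{-\Delta(\ln2-H(\gamma)-o(1))}=o(1/K).$$

From now on, fix infected columns that satisfy (15) and give each infected vertex at least $j$ private pools. We bound the expected number of competitors with the same outcomes as $\mathcal I$. Put $\alpha=e^{-8/\gamma}$.

**The case $\ell\le\alpha K$.** The $\ell\Delta$ draws of $\mathcal A$ must cover $\ell j$ specified private pools of $\mathcal D$. This has probability at most $(\ell\Delta/m)^{\ell j}\le(\ell/K)^{\ell j}$.

Since $x\ln(K/x)$ increases on $(0,K/e]$, we have $r_\ell\ln(K/k)\le\ell\ln(K/\ell)$. With (13), this gives $n^{r_\ell/\ell}\le(K/\ell)^{\gamma\Delta/4}$ for large $K$. For $k=1$ the same bound is trivial. Using $j-2\ge\gamma\Delta/2$ and $d\le e^\Delta$ in (14), we obtain

$$N_\ell(\ell/K)^{\ell j}\le2\big(e^2d\,(\ell/K)^{\gamma\Delta/4}\big)^\ell\le2e^{(2-\Delta)\ell}.$$

The sum over $\ell\ge1$ is $o(1)$.

**The case $\ell>\alpha K$.** Among the pools that miss $\mathcal I\setminus\mathcal D$, the set $\mathcal A$ must miss exactly the negative ones. Its draws are invariant under permutations of the pools. With $y=2^{-\ell/K}$, the probability of this is at most

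$$\binom{Z_{\mathcal I\setminus\mathcal D}}{Z_{\mathcal I}}^{-1}=\exp\Big(-\frac{mH(y)}{2y}+o(m)\Big)\le\exp\Big(-\frac\ell Km\ln2+o(m)\Big).$$

The last step uses $H(y)\ge-2y\ln y$ on $[1/2,1]$. This holds because $y\ln y-(1-y)\ln(1-y)$ is concave there and vanishes at both ends.

If $k\ge2$, then $k\ln n=o(m)$ by (13). If $k=1$, then $r_\ell\le\ell/K$. In either case, (14) gives

$$\ln N_\ell\le\ell\ln d+r_\ell\ln n+O(K)\le\frac\ell Km_{\rm loc}\ln2+o(m).$$

Since $m\ge(1+\eta)m_{\rm loc}$, this range contributes at most $K\exp(-\alpha\eta m_{\rm loc}\ln2+o(m))=o(1)$. Markov's inequality completes the proof. ∎

## Appendix D: Proof of Theorem 5

Let $L=\lceil\log_2(K/k)\rceil$. Put $R_0=0$, $R_j=2^j$ for $1\le j\le L$, and $R_{L+1}=\infty$. Batch 0 uses singletons, and batch $j\ge1$ uses the partition (5) with diameter $R_j$. Since $k\le2K2^{-j}$ for $j\le L$, the probability (4) of batch $j$ satisfies

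$$1/p_j\le(\beta+4)K2^{-j}.$$

Let $n_j=Kd^{2^{j+1}+1}$ for $j<L$, and let $n_L=n$. Then $|\mathcal B(\mathcal I,R_{j+1})|\le n_j$. Give batch $j$

$$m_j=\Big\lceil\frac{128}{\sigma^2p_j}\ln\frac{2^{j+1}n_j}\delta\Big\rceil$$

pools, and form its candidate set $\mathcal U_j$ by (6). The decoder outputs $\bigcap_{j=0}^L\mathcal U_j$.

By Lemma 4(i), except with probability $\delta2^{-j-1}$, the set $\mathcal U_j$ contains $\mathcal I$ and no vertex whose distance from $\mathcal I$ lies in $(R_j,R_{j+1}]$. These intervals cover all positive distances, so the output is $\mathcal I$ with probability at least $1-\delta$.

For $j<L$, we have

$$m_j=O\Big(\frac{\beta K}{\sigma^2}\Big(2^{-j}\Big(j+\ln\frac{eK}\delta\Big)+\ln d\Big)\Big).$$

Since $K2^{-L}\le k$, we also have $m_L=O(\beta\sigma^{-2}(K+k\ln(n/\delta)))$. Summing over $j$ gives the stated bound. ∎
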